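# Hardness and approximation of optimal weights for sparse solution of underdetermined linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted methods search for a weight under which $l_1$-norm minimization returns the sparsest solution of $Ax=b$. We study how much of the power of the best weight an efficient algorithm can attain. Our hardness results assume that $r$-Clique has no randomized fixed-parameter algorithm, which follows from the randomized Exponential Time Hypothesis. For every fixed $\delta\in(0,1)$, we prove that no polynomial-time algorithm recovers all vectors with $(\log n)^{\omega(1)}$ nonzeros, even if $A$ is promised to admit a weight in $\{1-\delta,1\}^n$ that recovers every $n^{1-\delta}$-sparse vector. The hard matrices have unweighted null space constant at most $1+\delta$, so the classical threshold $1$ is also the threshold of tractability. Under the same assumption, the spark and the order of the null space property cannot be approximated within a factor $n^{1-\delta}$, and linear codes of distance $n^{1-\delta}$ cannot in general be decoded from $(\log n)^{\omega(1)}$ errors. Conversely, we prove unconditionally that if some weight recovers all $\Omega(n)$-sparse vectors, then linear programming finds a weight that recovers all $n^{\Omega(1)}$-sparse vectors.

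**Keywords:** Sparse optimization, optimal weights, null space property, hardness of approximation.

**AMS subject classifications.** 15A06, 68Q17, 90C05, 90C26, 94B35

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\|x\|_0\quad s.t.\quad Ax=b,\tag{1}$$

where $A$ is an $m\times n$ matrix and $\|x\|_0$ counts the nonzero components of $x$. A common approach is to choose a weight $w\ge0$ and solve the linear program

$$\min_{x\in\mathbb R^n}\|w\circ x\|_1\quad s.t.\quad Ax=b.\tag{2}$$

Zhu, Huang, Chen and Peng [25] point out that weights are chosen heuristically, and name the search for an optimal weight as an open problem.

To make the question precise, let the *order* $\operatorname{ord}(A,w)$ be the largest $k\le n$ such that every $k$-sparse $x$ is the unique solution of (2) with $b=Ax$. It is $-1$ if there is no such $k$. Put

$$\operatorname{ord}^*(A)=\max_{w\ge0}\operatorname{ord}(A,w).$$

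When $\operatorname{ord}^*(A)$ is large, problem (1) is well posed and a single linear program solves it. Only the weight is missing. Can this weight be found, or can some other algorithm do nearly as well without it?

### 1.1 Previous work

Reweighted methods update $w$ from the current solution [5], from a detected support set [22], or from a dual problem [24]. The method of [25] optimizes $x$ and a binary weight together. For Gaussian matrices and suitable random signals, reweighting provably improves the recovery threshold [15]. For a given matrix, Juditsky and Nemirovski [12] gave a sufficient condition for recovery that can be verified by linear programming. Kelner et al. [14] compute a rescaling of the columns under a related condition. They need a number of samples quadratic in the sparsity, and give evidence that this is unavoidable.

The negative results closest to ours fall into four classes.

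(i) *Unrestricted matrices.* Problem (1) is NP-hard [18]. It is hard to approximate within $2^{\log^{1-\epsilon}n}$ under a quasi-polynomial hardness assumption [1, 9]. These results do not promise that $A$ is a good measurement matrix.

(ii) *Ill-conditioned matrices.* Hardness of sparse regression has been tied to restricted condition numbers through lattice problems [10] and the Small-Set Expansion Hypothesis [17]. For random supports there are efficient algorithms with small prediction error [6].

(iii) *Certification.* Computing the spark or the null space constant exactly is NP-hard [19]. The spark is hard to approximate within any constant, and within almost polynomial factors under a stronger assumption [4]. See [21, 23] for the restricted isometry property.

(iv) *Codes.* Decoding is hard when the number of errors exceeds half the minimum distance by a constant factor [8]. Parameterized hardness of the minimum distance was proved in [3].

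We know of no earlier result that makes recovery hard under the promise that a weighted $l_1$-norm minimization succeeds for all signals of a vastly larger sparsity.

### 1.2 Our contribution

Let $\kappa(n)=(\log n)^{\gamma(n)}$, where $\gamma$ is computable and tends to infinity as slowly as we like. The first three results hold under Assumption 1.1 below, for every fixed $\delta\in(0,1)$.

First, the optimal weight can be neither found nor imitated. No polynomial-time algorithm recovers all $\kappa(n)$-sparse vectors under the promise $\operatorname{ord}^*(A)\ge n^{1-\delta}$ (Theorem 3.1). This holds even if the good weight is binary, or differs from the uniform weight by at most $\delta$ in each component. It covers every iterative reweighting or thresholding method that runs in polynomial time.

Second, the null space property marks the boundary of tractability. A null space constant below $1$ makes problem (1) a linear program. A constant of $1+\delta$, even at order $n^{1-\delta}$, leaves it hard.

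Third, one cannot distinguish matrices on which unweighted minimization recovers all $n^{1-\delta}$-sparse vectors from matrices with $\kappa(n)$ dependent columns (Theorem 3.2). Similar statements follow for codes and lattices (Corollary 3.2).

Finally, the promise $n^{1-\delta}$ cannot be raised to $\Omega(n)$. In that range, linear programming finds a weight of order $n^{\Omega(1)}$ (Theorem 4.1). This result is unconditional.

The hardness proof starts from marginal consistency equations of the kind used in [1]. Such equations normally have very sparse null vectors. To remove them, we attach to each variable a *tag*, which is an additive hash of the entire solution. A linear encoding of the vertices of a clique appears in Lin [16]. Our hash is built so that an expansion theorem of Kalev and Ta-Shma [13] applies to it. Then polylogarithmically many hash functions prevent cancellation among as many as $n^{1-\delta}$ variables. The passage from expansion to an $l_1$ inequality is in the spirit of [2].

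Section 2 constructs the equations and analyzes their null space. Section 3 proves the hardness results. Section 4 gives the approximation method, and Section 5 concludes.

### 1.3 Notations and assumption

We write $[r]=\{1,\dots,r\}$, and $w\circ x$ for the componentwise product. The vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. The spark of $A$ is the least number of linearly dependent columns. Logarithms are to base $2$.

Throughout, $\delta\in(0,1)$ is a fixed rational number. The function $\gamma$ is fixed, integer-valued, computable, nondecreasing and unbounded, with $\gamma(n)\le\log\log n$ for large $n$. Thus $\kappa(n)=n^{o(1)}$.

In an $r$-partite graph, a *clique* always has one vertex in each part. Randomized algorithms may err with probability $1/3$.

**Assumption 1.1.** *No randomized algorithm decides in time $f(r)N^{O(1)}$, with $f$ computable, whether an $r$-partite graph with parts of size at most $N$ has a clique.*

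This is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$. It follows from the randomized Exponential Time Hypothesis [7].

## 2 Tagged linear equations

In this section we recall the null space form of the order, prove the expansion property of the tags, and then construct and analyze the equations.

### 2.1 Equivalent problem

The following characterization is standard.

**Proposition 2.1.** *Let $w\ge0$ and $0\le k\le n$. Then $\operatorname{ord}(A,w)\ge k$ if and only if*

$$\|w\circ h_T\|_1<\|w\circ h_{T^c}\|_1\quad\text{for all }h\in\ker A\setminus\{0\}\text{ and }|T|\le k.\tag{3}$$

*Proof.* Suppose (3) holds, $x$ is supported on $T$, and $0\ne h\in\ker A$. Then
$$\|w\circ(x+h)\|_1\ge\|w\circ x\|_1-\|w\circ h_T\|_1+\|w\circ h_{T^c}\|_1>\|w\circ x\|_1 .$$
Conversely, $h_T$ and $-h_{T^c}$ are distinct solutions of the same equations, and the first is $k$-sparse. $\square$

### 2.2 Expansion of the tags

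Fix a prime $p$ and positive integers $c,e,\ell$. Put

$$d=c+e,\qquad \Delta=de\ell,$$

and suppose $2\Delta\le p$. Let $\mathcal P_j$ be the set of polynomials in $\mathbb F_p[X]$ of degree less than $j$. For $s\in\mathbb F_p$, let

$$\sigma_s=(X-s)^e.$$

The next lemma is a variant of the theorem of Kalev and Ta-Shma [13], which builds on [11]. We include a proof, following their method.

**Lemma 2.1.** *Let $Y\subseteq\mathcal P_d$ be nonempty, with $p|Y|<\ell^e$. Then there is $f\in Y$ such that, for all but at most $\Delta$ values of $s\in\mathbb F_p$, no other member of $Y$ is congruent to $f$ modulo $\sigma_s$.*

*Proof.* Write $Jf=(f,f',\dots,f^{(e-1)})$. There are fewer than $\ell^e$ points $Jf(s)\in\mathbb F_p^e$ with $f\in Y$ and $s\in\mathbb F_p$. So some nonzero polynomial $Q(y_0,\dots,y_{e-1})$ over $\mathbb F_p$, of degree less than $\ell$ in each variable, vanishes at all of them. Choose such a $Q$ of least total degree. It is not constant.

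For every $g\in Y$, the polynomial $Q(Jg)$ has degree less than $\Delta<p$ and vanishes on $\mathbb F_p$. Hence $Q(Jg)=0$.

Let $j$ be the largest index such that $y_j$ occurs in $Q$. Since $\ell<p$, the derivative $\partial_jQ$ is nonzero. By minimality, there is $f\in Y$ with $(\partial_jQ)(Jf)\ne0$. This polynomial has at most $\Delta$ roots.

Let $s$ not be a root. Suppose that $g\in Y\setminus\{f\}$ and that $g-f$ vanishes at $s$ to order $\nu\ge e$. Since $j<\nu<p$, the polynomial $(g-f)^{(j)}$ vanishes at $s$ to order exactly $\nu-j\ge1$. The lower derivatives vanish to higher order. Taylor expansion of $Q$ gives

$$0=Q(Jg)-Q(Jf)\equiv(\partial_jQ)(Jf)\,(g-f)^{(j)}\pmod{(X-s)^{\nu-j+1}}.$$

The last expression vanishes to order exactly $\nu-j$, a contradiction. $\square$

Define $\pi_s:\mathcal P_d\times\mathcal P_c\to\mathcal P_d$ by

$$\pi_s(a,v)=a+\sigma_sv.$$

For a function $\mu\ge0$ on $\mathcal P_d\times\mathcal P_c$ and $t\in\mathcal P_d$, define the *excess*

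$$\operatorname{exc}_s(\mu,t)=\sum_{\zeta\in\pi_s^{-1}(t)}\mu(\zeta)-\max_{\zeta\in\pi_s^{-1}(t)}\mu(\zeta).$$

It measures how far the fiber over $t$ is from being carried by one point.

**Lemma 2.2.** *Let $R\subseteq\mathcal P_d$ satisfy $3p^2|R|\le\ell^e$. Then every $\mu\ge0$ satisfies*

$$\sum_{s\in\mathbb F_p}\sum_{t\in R}\operatorname{exc}_s(\mu,t)\le\Delta\|\mu\|_1.$$

*Proof.* We first show that

$$\sum_s\big(|Y|-|\pi_s(Y)|\big)\le\Delta|Y|\quad\text{if }Y\subseteq\mathcal P_d\times\mathcal P_c\text{ and }p|Y|<\ell^e.\tag{4}$$

For nonempty $Y$, apply Lemma 2.1 to the set of first coordinates. Let $f$ be the resulting polynomial, and take any $(f,v)\in Y$. If another element $(a,v')\in Y$ has the same image under $\pi_s$, then $a\equiv f\pmod{\sigma_s}$. Moreover $a\ne f$, since $a=f$ would force $v'=v$. So this happens for at most $\Delta$ values of $s$. Removing $(f,v)$ therefore lowers the left side of (4) by at most $\Delta$, and (4) follows by induction.

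We may assume $R\ne\emptyset$. Let $U$ be the set of $\zeta$ such that $\pi_s(\zeta)\in R$ for more than $\Delta$ values of $s$. If $U$ had a subset $Y$ of size $p|R|+1$, then (4) would apply to it and give

$$p|R|\ge\sum_s|\pi_s(Y)\cap R|\ge(\Delta+1)|Y|-\Delta|Y|=|Y|,$$

which is false. Hence $|U|\le p|R|$, and (4) holds for every subset of $U$.

Now $\operatorname{exc}_s(\mu,t)$ is at most $\operatorname{exc}_s(\mu_U,t)$ plus the mass of $\mu_{U^c}$ on the fiber over $t$. By the definition of $U$, the latter terms sum to at most $\Delta\|\mu_{U^c}\|_1$. For the former, put $U_\tau=\{\zeta\in U:\mu(\zeta)>\tau\}$. By (4),

$$\sum_s\sum_{t\in\mathcal P_d}\operatorname{exc}_s(\mu_U,t)=\int_0^\infty\sum_s\big(|U_\tau|-|\pi_s(U_\tau)|\big)\,d\tau\le\Delta\|\mu_U\|_1.\qquad\square$$

### 2.3 Construction of the equations

Let $G$ be an $r$-partite graph, $r\ge2$, with parts $V_1,\dots,V_r$ of size at most $N\le p^c$. Identify each $V_i$ with a subset of $\mathcal P_c$.

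A *view* is a triple $(I,s,z)$, where $I\subseteq[r]$, $|I|\le2$, $s\in\mathbb F_p^r$ and $z\in\mathbb F_p$. The number of views is

$$k=qp^{r+1},\qquad\text{where } q=1+r+\binom r2 .$$

A *label* of this view is a triple $(t,u,v_I)$, with $t\in\mathcal P_d$, $u\in\mathbb F_p^r$ and $v_I=(v_i)_{i\in I}$, such that:

i) $v_i\in V_i$ for $i\in I$, and the two vertices are adjacent if $|I|=2$;

ii) $u_i=v_i(z)$ for $i\in I$;

iii) $t(z)=\sum_{i=1}^r\sigma_{s_i}(z)u_i$.

We call $t$ the *tag* of the label. There is one real unknown $x_{I,s,z}(t,u,v_I)$ for each label of each view, and $n$ denotes the number of unknowns. For a triple that is not a label, this symbol stands for $0$.

We impose the following equations for all values of the free indices:

$$\sum_{v_i}x_{I,s,z}(t,u,v_I)=x_{I\setminus\{i\},s,z}(t,u,v_{I\setminus\{i\}})\qquad(i\in I),\tag{5}$$

$$x_{I,s,z}(a+\sigma_{s_i}v_i,u,v_I)\ \text{ does not depend on }s_i\qquad(i\in I,\ a\in\mathcal P_d),\tag{6}$$

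$$\sum_u x_{\emptyset,s,z}(t,u)\ \text{ does not depend on }z,\tag{7}$$

$$\sum_{t,u,v_I}x_{I,s,z}(t,u,v_I)=1.\tag{8}$$

Write (5)–(7) as $A^0x=0$, and (5)–(8) as $Ax=b$. Both matrices have entries in $\{0,\pm1\}$.

Let $y=(y_1,\dots,y_r)$ be a clique. Put

$$t_s^y=\sum_{i=1}^r\sigma_{s_i}y_i,\qquad y(z)=(y_1(z),\dots,y_r(z)).$$

Let $x^y$ be the $0/1$ vector that selects the label $(t_s^y,y(z),y_I)$ in each view $(I,s,z)$. Equations (5), (7) and (8) clearly hold for $x^y$. Equation (6) holds because $t_s^y-\sigma_{s_i}y_i$ does not depend on $s_i$. Thus

$$Ax^y=b,\qquad\|x^y\|_0=k.$$

The component $u$ and equation (7) serve to exclude the shifted tags $t_s^y+a$, which would otherwise give further sparse solutions.

### 2.4 Analysis of the null space

**Theorem 2.1.** *Suppose that $G$ has at most one clique. Let $S$ be the support of $x^y$ if there is a clique $y$, and let $S=\emptyset$ otherwise. Let $3p^2K\le\ell^e$. Then for every $h\in\ker A^0$ and every set $T$ of at most $K$ indices,*

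$$\|h_{T\setminus S}\|_1\le\theta\|h\|_1,\qquad\text{where }\theta=\frac{16r^2\Delta}{p}.\tag{9}$$

*Proof.* Let $R$ be the set of tags that occur in $T$, so that $|R|\le K$. We bound the mass of $h$ on all labels outside $S$ whose tag lies in $R$. Here mass means the sum of absolute values.

For fixed $(s,z,t)$, abbreviate $h_I(u,v_I)=h_{I,s,z}(t,u,v_I)$. We call the function $h_I(\cdot,v_I)$ of $u$ a *slice*. For $i\in I$, let $M_{I,i}(v)$ be the total mass of the slices with $v_i=v$, and choose $v_i^I$ maximizing $M_{I,i}$. Define

$$\eta_I=\sum_{i\in I}\ \sum_{v\ne v_i^I}M_{I,i}(v),\qquad \eta=\eta(s,z,t)=\sum_I\eta_I .$$

In particular $\eta_\emptyset=0$.

*Step 1: $\eta$ is small on average.* Fix $I$, an index $i\in I$, the point $z$, and all components of $s$ except $s_i$. By (6), the function

$$\mu(a,v_i)=\sum_{u,\ v_{I\setminus\{i\}}}\big|h_{I,s,z}(a+\sigma_{s_i}v_i,u,v_I)\big|$$

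does not depend on $s_i$. Its norm is $\|\mu\|_1=\frac1p\sum_{s_i}\|h_{I,s,z}\|_1$. The term of $\eta_I$ with index $i$ equals $\operatorname{exc}_{s_i}(\mu,t)$. Apply Lemma 2.2 and sum over the fixed indices. Since $|I|\le2$,

$$\sum_{s,z}\sum_{t\in R}\eta(s,z,t)\le\frac{2\Delta}{p}\|h\|_1.\tag{10}$$

*Step 2: a heavy tag exhibits a clique.* Fix $(s,z,t)$, and write $v^I=(v_i^I)_{i\in I}$. The slices of $h_I$ other than $h_I(\cdot,v^I)$ have total mass at most $\eta_I$. By (5), all the slices of $h_I$ add up to $h_\emptyset$. Hence

$$\|h_\emptyset-h_I(\cdot,v^I)\|_1\le\eta_I.\tag{11}$$

Call a label *aligned* if $G$ has a clique $y$ and the label satisfies $u=y(z)$ and $v_I=y_I$. We claim that, for every $I$,

$$\text{the mass of }h_I\text{ on labels that are not aligned is at most }\eta+2\eta_I.\tag{12}$$

If $\|h_\emptyset\|_1\le\eta$, then (11) gives $\|h_I\|_1\le\eta+2\eta_I$, and (12) follows.

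Suppose then that $\|h_\emptyset\|_1>\eta$. Let $I=\{i,j\}$ with $i\ne j$. If $v_i^I\ne v_i^{\{i\}}$, then (5) expresses $h_{\{i\}}(\cdot,v_i^{\{i\}})$ as a sum of slices of $h_I$ other than $h_I(\cdot,v^I)$. With (11), this gives
$$\|h_\emptyset\|_1\le\eta_{\{i\}}+\eta_I\le\eta,$$
a contradiction. So $v^I=(v_i^{\{i\}},v_j^{\{j\}})$.

By (11), the slice $h_I(\cdot,v^I)$ is nonzero, so $v^I$ is an edge of $G$. This holds for all pairs $I$. Therefore the vertices $v_i^{\{i\}}$ form a clique, which must be $y$.

The slice $h_{\{i\}}(\cdot,y_i)$ vanishes where $u_i\ne y_i(z)$. By (11), $h_\emptyset$ has mass at most $\eta_{\{i\}}$ there. Thus $h_\emptyset$ has mass at most $\eta$ on $\{u\ne y(z)\}$. By (11) again, $h_I(\cdot,y_I)$ has mass at most $\eta+\eta_I$ on this set. Adding the other slices proves (12).

*Step 3: wrong tags are light.* Fix $s$ and $t$. Suppose first that $G$ has no clique, or that $t=t_s^y$. Then all aligned labels with tag $t$ belong to $S$. By (12), the mass outside $S$ on labels with tag $t$, summed over $I$ and $z$, is at most $(q+2)\sum_z\eta(s,z,t)$.

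Now suppose that $G$ has the clique $y$ and $t\ne t_s^y$. By (7), the number $\phi=\sum_uh_\emptyset(u)$ does not depend on $z$. An aligned label with tag $t$ exists only if $t(z)=t_s^y(z)$, and this holds for fewer than $d\le p/2$ values of $z$. For every other $z$, (12) with $I=\emptyset$ gives $|\phi|\le\eta(s,z,t)$. Consequently

$$p|\phi|\le2\sum_z\eta(s,z,t).$$

For any $I$ and $z$, the entries of $h_I$ add up to $\phi$, and at most one of them is aligned. So (12) gives $\|h_I\|_1\le|\phi|+2(\eta+2\eta_I)$. Summing over $I$ and $z$, we obtain

$$\sum_z\sum_I\|h_I\|_1\le(4q+4)\sum_z\eta(s,z,t).$$

In both cases the mass outside $S$ is at most $(4q+4)\sum_z\eta(s,z,t)$. Sum over $s$ and $t\in R$, and use (10) together with $q+1\le2r^2$. This gives (9). $\square$

**Remark 2.1.** The only properties of the absolute value used above are symmetry, the triangle inequality, and the fact that $|\alpha|=0$ exactly when $\alpha=0$. Hence Theorem 2.1 also holds for unknowns in any field, with $\|\cdot\|_1$ replaced by $\|\cdot\|_0$.

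## 3 Hardness of finding optimal weights

### 3.1 Choice of parameters

The point of the next proposition is that the exponent $C$ does not depend on $r$.

**Proposition 3.1.** *There are a constant $C$, depending only on $\delta$, and a computable function $N_0(r)$ with the following property. For $N\ge N_0(r)$, the parameters of Section 2 can be chosen so that (5)–(8) are constructed in time $N^C$, the hypothesis $3p^2K\le\ell^e$ holds, and*

$$k\le\kappa(n)\le n^{1-\delta}\le K,\qquad\theta\le\delta/8.$$

*Proof.* Put $E=\lceil9/\delta\rceil$ and $\lambda=\lceil\log N\rceil$. Choose a prime $p\in[\lambda^E,2\lambda^E]$, and let $c$ be the least integer with $p^c\ge N$. Set

$$e=Ec,\qquad\ell=\lfloor p/\lambda^3\rfloor,\qquad K=p^{(E-5)c}.$$

All the inequalities below hold once $N$ exceeds a computable function of $r$.

Since $c\le\lambda$, we have $\Delta\le E(E+1)p/\lambda$. Hence $\theta\le\delta/8$ and $2\Delta\le p$. Next, $\ell\ge p/\lambda^4\ge p^{1-4/E}$ and $c\ge3$, so

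$$\ell^e\ge p^{(E-4)c}\ge3p^2K.$$

Each view has at most $p^{d+r+2c}$ labels, and $kp^r=qp^{2r+1}\le N\le p^c$. Therefore

$$n\le p^{(E+4)c}\le(pN)^{E+4}\le N^{2E+8}.$$

This bounds the construction time. It also gives $K\ge n^{1-9/(E+4)}\ge n^{1-\delta}$.

Finally, a view with $I=\emptyset$ has $p^{d+r-1}\ge N^2$ labels. So $n\ge N^2$ and $\log n\ge\lambda$, which yields

$$k=qp^{r+1}\le\lambda^{E(r+1)+1}\le\kappa(n)\le n^{1-\delta}.\qquad\square$$

### 3.2 Hardness of recovery

**Theorem 3.1.** *Consider the inputs $(A,b)$, with $A\in\{0,\pm1\}^{m\times n}$ of full row rank, for which the following statements hold:*

*i) $b=Ax^o$ for some $x^o\in\{0,1\}^n$ with $\|x^o\|_0\le\kappa(n)\le n^{1-\delta}$;*

*ii) some weight $w\in\{1-\delta,1\}^n$ satisfies $\operatorname{ord}(A,w)\ge n^{1-\delta}$, and so does some weight $w\in\{0,1\}^n$;*

*iii) $\|h_T\|_1\le(1+\delta)\|h_{T^c}\|_1$ for all $h\in\ker A$ and $|T|\le\lceil n^{1-\delta}\rceil$.*

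*Under Assumption 1.1, no randomized polynomial-time algorithm finds $x^o$ on all these inputs.*

*Proof.* Suppose first that $G$ has exactly one clique $y$. Construct $(A,b)$ as in Proposition 3.1, and delete redundant rows. Statement i) holds with $x^o=x^y$.

Let $h\in\ker A$ with $\|h\|_1=1$, and let $|T|\le K$. By (8), the entries of $h$ in each view add up to zero. The set $S$ contains exactly one label of each view. Hence $\|h_S\|_1\le\|h_{S^c}\|_1$, that is, $\|h_S\|_1\le1/2$.

Take any $\omega\in[0,1-\delta]$. Let $w=\omega$ on $S$ and $w=1$ elsewhere. By Theorem 2.1,

$$\|w\circ h_T\|_1\le\frac\omega2+\theta\le\frac12-\frac{3\delta}8,\qquad\|w\circ h_{T^c}\|_1\ge\frac12-\theta\ge\frac12-\frac\delta8 .$$

Proposition 2.1 now gives ii). Also $\|h_T\|_1\le\frac12+\theta$, so

$$\frac{\|h_T\|_1}{\|h_{T^c}\|_1}\le\frac{1+\delta/4}{1-\delta/4}\le1+\delta .$$

This proves iii).

It remains to pass from an arbitrary graph to one with a unique clique. We use the isolation method of Valiant and Vazirani [20]. Independently for each $i$, choose $j_i$ uniformly from $[\lambda+1]$, and keep each vertex of $V_i$ with probability $2^{-j_i}$.

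Consider any subset of $V_i$ of size $M\ge1$. Some choice of $j_i$ satisfies $\frac14<M2^{-j_i}\le\frac12$. For that choice, exactly one vertex of the subset is kept with probability at least $M2^{-j_i}(1-M2^{-j_i})\ge\frac18$.

If $G$ has a clique, apply this first to the vertices of $V_1$ that lie in a clique of $G$. If $y_1$ is the only one kept, apply it to the vertices of $V_2$ that lie in a clique of $G$ containing $y_1$, and so on. With probability at least $(8\lambda+8)^{-r}$, exactly one clique survives. After increasing $N_0(r)$, this probability is at least $1/N$.

Now suppose that a recovery algorithm exists. Repeat the following $10N$ times: sample a subgraph, construct $(A,b)$, and run the algorithm within its time bound. Read vertices $y_1,\dots,y_r$ from the labels that its output selects in the views $(\{i\},0,0)$, and accept if they form a clique. This procedure never accepts a graph without a clique, and accepts a graph with a clique with probability at least $2/3$. Its running time is $N^{O(1)}$, with an exponent independent of $r$. For $N<N_0(r)$, use exhaustive search. This contradicts Assumption 1.1. $\square$

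**Corollary 3.1.** *Under Assumption 1.1, no randomized polynomial-time algorithm does either of the following:*

*i) given any rational $A$ with $\operatorname{ord}^*(A)\ge n^{1-\delta}$, find a weight $w$ with $\operatorname{ord}(A,w)\ge\kappa(n)$;*

*ii) given any input $(A,b)$ of Theorem 3.1, find a weight $w$, possibly depending on $b$, for which $x^o$ is the unique solution of (2).*

*Proof.* In either case, solving the linear program (2) would recover $x^o$. $\square$

**Remark 3.1.** The usual nonconvex reformulations are exact on the constructed instances, so the difficulty lies entirely in solving them.

(1) Minimizing the model $\sum_iw_i(|x_i|-\varepsilon)$ of [25] over $w\in\{0,1\}^n$ gives $\sum_i\min\{|x_i|,\varepsilon\}-n\varepsilon$. Let $0<\varepsilon<1$. By (8), each view contributes at least $\varepsilon$ to the sum, with equality only if it has a single nonzero entry. Hence $x^o$ is the unique global minimizer for every such $\varepsilon$.

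(2) Let $0<\alpha<1$, and let $h\in\ker A$ with $\|h\|_1=1$. The entries of $h$ beyond the $K$ largest are at most $1/K$ in magnitude and have mass at least $1/3$. Their $\alpha$-th powers therefore sum to at least $K^{1-\alpha}/3$. Any $K'$ entries contribute at most $K'^{\,1-\alpha}$. So $l_\alpha$-minimization recovers all $K'$-sparse vectors when $K'<3^{-1/(1-\alpha)}K$.

### 3.3 Hardness of certification

**Theorem 3.2.** *Under Assumption 1.1, no randomized polynomial-time algorithm distinguishes between the following two cases for a matrix with entries in $\{0,\pm1\}$ and $n$ columns:*

*i) its spark is at most $\kappa(n)$, so that no weight has order $\kappa(n)$ or more;*

*ii) its null vectors satisfy $\|h_T\|_1\le\delta\|h_{T^c}\|_1$ for all $|T|\le\lceil n^{1-\delta}\rceil$, so that the uniform weight has order at least $n^{1-\delta}$.*

*Proof.* Use the matrix $A^0$, without isolation. If $G$ has a clique $y$, then $x^y$ is a null vector with $k\le\kappa(n)$ nonzeros. Otherwise Theorem 2.1 applies with $S=\emptyset$, and $\theta/(1-\theta)\le\delta$. $\square$

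Since $\delta$ is arbitrary, none of the spark, $\operatorname{ord}(A,\mathbf 1)$ and $\operatorname{ord}^*(A)$ can be approximated within a factor $n^{1-\delta}$ under Assumption 1.1.

The same equations give the following by-products. These problems have a large literature of their own, and we make no claim of priority for them.

**Corollary 3.2.** *Fix a finite field. Under Assumption 1.1, no randomized polynomial-time algorithm does any of the following:*

*i) distinguish linear codes of length $n$ and minimum distance at most $\kappa(n)$ from those of minimum distance greater than $n^{1-\delta}$;*

*ii) correct $\kappa(n)$ errors in every given linear code of length $n$ and minimum distance greater than $n^{1-\delta}$;*

*iii) approximate the Euclidean length of a shortest nonzero vector, in every given lattice in $\mathbb Z^n$, within a factor $n^{1/2-\delta}$.*

*Proof.* Read (5)–(8) over the field, and use Remark 2.1 with $T$ equal to the support of $h$.

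i) If $G$ has no clique, then a null vector of $A^0$ with $|T|\le K$ satisfies $|T|\le\theta|T|$, so it is zero. Otherwise $x^y$ is a codeword of weight $k$.

ii) If $G$ has exactly one clique and $h\in\ker A$ has $|T|\le K$, then (8) gives $|T\cap S|\le|T\setminus S|\le\theta|T|$. So $h=0$, and the code $\ker A$ has distance greater than $K$. Any solution of $Ax=b$, which Gaussian elimination provides, differs from a codeword by $x^y$. Now isolate as in Theorem 3.1.

iii) Take the lattice $\mathbb Z^n\cap\ker A^0$, a basis of which is computable in polynomial time. If $G$ has a clique, it contains a vector of length $\sqrt k$. Otherwise all its nonzero vectors are longer than $\sqrt K$. For large $n$, we have $\sqrt{K/k}>n^{1/2-\delta}$. $\square$

## 4 Linear programming method for approximately optimal weights

We now show that the situation changes when $\operatorname{ord}^*(A)$ is proportional to $n$. For an integer $k\ge0$, consider the following linear system in $w\in\mathbb R^n$ and $\xi^1,\dots,\xi^n\in\mathbb R^m$:

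$$w\ge\mathbf 1,\qquad\big|w_i\mathbf e_i-A^T\xi^i\big|\le\frac{w}{2k+1}\quad(i\in[n]).\tag{13}$$

Here $\mathbf e_i$ is the $i$-th unit vector, and the inequalities are componentwise. This is a verifiable condition of Juditsky and Nemirovski [12], with the weight treated as an unknown; see also [14]. The condition is not new. What we add is a comparison of its outcome with the true optimum.

> **Algorithm 1: Approximately optimal weight**
>
> **Input:** a rational matrix $A$. **Output:** $\hat k$, $\hat w$.
>
> 1: test the feasibility of (13) for $k=0,1,\dots,n$;
>
> 2: let $\hat k$ be the largest feasible value, and $\hat w$ a corresponding weight.

The system is feasible for $k=0$, so the algorithm is well defined. It runs in polynomial time. In this section we suppose $K=\operatorname{ord}^*(A)\ge2$, and put

$$\rho=\Big\lceil\frac{16n}{K}\Big\rceil,\qquad\beta=\frac{\log(5/4)}{\log\rho}.$$

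Thus $\rho^\beta=5/4$ and $\beta<1/10$.

**Lemma 4.1.** *There is a weight $w>0$ such that*

$$\|w\circ h\|_\infty\le(K/2)^{-\beta}\|w\circ h\|_1\quad\text{for all }h\in\ker A.$$

*Proof.* Let $w^*$ be an optimal weight, and put $L=\{w^*\circ h:h\in\ker A\}$. By Proposition 2.1, $w^*\circ h\ne0$ for nonzero $h\in\ker A$, and

$$\|f_T\|_1<\|f_{T^c}\|_1\quad\text{for all }f\in L\setminus\{0\}\text{ and }|T|\le K.\tag{14}$$

We build a set $F$ of indices, starting from $F=\emptyset$. Suppose $|F|\le K/2$. For nonzero $f\in L$, we have $f_{F^c}\ne0$ by (14). Let $M(j)$ be the sum of the $j$ largest entries of $|f_{F^c}|$, with $M(j)=M(n)$ for $j>n$. Let $j(f)$ be the least maximizer of $M(j)j^{-\beta}$ over $j\ge1$.

If some nonzero $f\in L$ has $j(f)\le K/2$, scale it so that $M(j(f))=j(f)$. Then move the indices of these $j(f)$ largest entries, all of which are nonzero, into $F$. Stop when $|F|>K/2$ or when no such $f$ exists.

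Suppose the process stops with $|F|>K/2$. Then $|F|\le K$. Let $f^a$ be the vector used at step $a$, and put $j_a=j(f^a)$, so that $\sum_aj_a=|F|$. At step $a$ we have

$$M(j)\le j_a^{1-\beta}j^\beta\qquad\text{for all }j.$$

Hence the entries of ranks $j_a+1,\dots,\rho j_a$ have mass at most $(\rho^\beta-1)j_a=j_a/4$. The entry of rank $j$ is at most $M(j)/j\le(j_a/j)^{1-\beta}$. So the squares of the entries of rank greater than $\rho j_a$ sum to at most

$$\sum_{j>\rho j_a}\Big(\frac{j_a}{j}\Big)^{2-2\beta}\le\frac{j_a\rho^{2\beta-1}}{1-2\beta}\le\frac{2j_a}{\rho}.$$

Let $g=\sum_a\pm f^a$, with independent random signs. For every $i$ and $a$, we have $\mathbb E|g_i|\ge|f_i^a|$. Therefore $\mathbb E\|g_F\|_1\ge|F|$.

Outside $F$, bound the first group of entries by the triangle inequality and the second by the Cauchy–Schwarz inequality. Since $2n/\rho\le K/8<|F|/4$,

$$\mathbb E\|g_{F^c}\|_1\le\frac{|F|}4+\sqrt{\frac{2n|F|}{\rho}}<\frac34|F|.$$

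This contradicts (14).

So the process stops with $|F|\le K/2$ and $j(f)>K/2$ for all nonzero $f\in L$. For these vectors,

$$\|f_{F^c}\|_\infty=M(1)\le M(j(f))\,j(f)^{-\beta}<(K/2)^{-\beta}\|f_{F^c}\|_1 .$$

Thus the weight $w^*_{F^c}$ satisfies the required inequality strictly on the unit sphere of $\ker A$. By compactness, so does $w^*_{F^c}+\tau\mathbf 1$ for small $\tau>0$. $\square$

**Theorem 4.1.** *The output of Algorithm 1 satisfies*

$$\operatorname{ord}(A,\hat w)\ge\hat k\ge\Big\lfloor\frac{(K/2)^\beta-1}{2}\Big\rfloor .$$

*In particular, let $C\ge1$ be fixed and $\operatorname{ord}^*(A)\ge n/C$. Then $\operatorname{ord}(A,\hat w)=\Omega(n^{\beta_0})$ as $n\to\infty$, where $\beta_0=\log(5/4)/\log(16C+1)$.*

*Proof.* For $w>0$, linear programming duality gives

$$\max\{w_ih_i:\ Ah=0,\ \|w\circ h\|_1\le1\}=\min_{\xi}\max_j\frac{|(w_i\mathbf e_i-A^T\xi)_j|}{w_j}.$$

Hence a weight $w\ge\mathbf 1$ extends to a solution of (13) exactly when

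$$\|w\circ h\|_\infty\le\frac{\|w\circ h\|_1}{2k+1}\quad\text{for all }h\in\ker A.$$

In that case any $k$ entries carry less than half of $\|w\circ h\|_1$ for nonzero $h\in\ker A$. So $\operatorname{ord}(A,w)\ge k$ by Proposition 2.1. By Lemma 4.1 and scaling, (13) is feasible whenever $2k+1\le(K/2)^\beta$. The last statement follows from $\rho\le16C+1$. $\square$

## 5 Conclusions

Under Assumption 1.1, the existence of an excellent weight does not make sparse recovery tractable. A nearly uniform weight may recover every vector with $n^{1-\delta}$ nonzeros, while no polynomial-time method recovers all vectors with $(\log n)^{\omega(1)}$ nonzeros. When the best weight recovers a linear number of nonzeros, linear programming finds a weight that recovers polynomially many.

Our hardness results are worst-case statements, and they rest on a parameterized assumption. We have not proved NP-hardness, and the results say nothing against reweighting for random matrices. It remains open whether Assumption 1.1 can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and what the best exponent in Theorem 4.1 is.

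## References

[1] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, *Journal of Computer and System Sciences*, Vol. 54(2), pp. 317-331, 1997.

[2] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, *Allerton Conference*, 2008.

[3] A. Bhattacharyya, É. Bonnet, L. Egri, S. Ghoshal, Karthik C. S., B. Lin, P. Manurangsi, and D. Marx, Parameterized intractability of Even Set and Shortest Vector Problem, *Journal of the ACM*, Vol. 68(3), 2021.

[4] V. Bhattiprolu and E. Lee, Inapproximability of sparsest vector in a real subspace, arXiv preprint, 2024.

[5] E. J. Candès, M. B. Wakin, and S. P. Boyd, Enhancing sparsity by reweighted $l_1$ minimization, *Journal of Fourier Analysis and Applications*, Vol. 14(5), pp. 877-905, 2008.

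[6] G. Chandrasekaran, R. Meka, and K. Stavropoulos, Sparse linear regression is easy on random supports, arXiv:2511.06211, 2025.

[7] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, *Parameterized Algorithms*, Chapters 13-14, Springer, 2015.

[8] I. Dumer, D. Micciancio, and M. Sudan, Hardness of approximating the minimum distance of a linear code, *IEEE Transactions on Information Theory*, Vol. 49(1), pp. 22-37, 2003.

[9] D. Foster, H. Karloff, and J. Thaler, Variable selection is hard, *Conference on Learning Theory*, 2015.

[10] A. Gupte, N. Vafa, and V. Vaikuntanathan, Sparse linear regression and lattice problems, *Theory of Cryptography Conference*, 2024.

[11] V. Guruswami, C. Umans, and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *Journal of the ACM*, Vol. 56(4), 2009.

[12] A. Juditsky and A. Nemirovski, On verifiable sufficient conditions for sparse signal recovery via $l_1$ minimization, *Mathematical Programming*, Vol. 127(1), pp. 57-88, 2011.

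[13] I. Kalev and A. Ta-Shma, Unbalanced expanders from multiplicity codes, *APPROX/RANDOM*, 2022.

[14] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, *Conference on Learning Theory*, 2024.

[15] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm, arXiv:1111.1396, 2011.

[16] B. Lin, Constant approximating $k$-clique is W[1]-hard, *ACM Symposium on Theory of Computing*, 2021.

[17] H. Lin, V. Mirrokni, and D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588, 2026.

[18] B. K. Natarajan, Sparse approximate solutions to linear systems, *SIAM Journal on Computing*, Vol. 24(2), pp. 227-234, 1995.

[19] A. M. Tillmann and M. E. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, *IEEE Transactions on Information Theory*, Vol. 60(2), pp. 1248-1259, 2014.

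[20] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, *Theoretical Computer Science*, Vol. 47, pp. 85-93, 1986.

[21] T. Wang, Q. Berthet, and Y. Plan, Average-case hardness of RIP certification, *Advances in Neural Information Processing Systems*, 2016.

[22] Y. Wang and W. Yin, Sparse signal reconstruction via iterative support detection, *SIAM Journal on Imaging Sciences*, Vol. 3(3), pp. 462-491, 2010.

[23] J. Weed, Approximately certifying the restricted isometry property is hard, *IEEE Transactions on Information Theory*, Vol. 64(8), 2018.

[24] Y. B. Zhao and M. Kočvara, A new computational method for the sparsest solutions to systems of linear equations, *SIAM Journal on Optimization*, Vol. 25(2), pp. 1110-1134, 2015.

[25] W. Zhu, Z. Huang, J. Chen, and Z. Peng, Iterative weighted thresholding method for sparse solution of underdetermined linear equations, preprint, Fuzhou University.
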